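# A Short Proof of the Sauer-Shelah Lemma for the Margin Natarajan Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Guermeur's report on scale-sensitive Ψ-dimensions bounds the covering numbers of a large margin multi-category classifier in terms of its margin Natarajan dimension. Its proof goes through packing numbers, discretized classes, an auxiliary dimension and a pigeonhole recursion.

In this note, the theorem is derived from one decomposition of the class itself. For every way of shattering one point, we remove the side that shatters fewer sets. What is left fits in a single ball, and each removed part shatters at most half as many sets as the whole. The proof is self-contained. It gives smaller constants, and applies to every margin below half the radius of the cover.

**Key-words:** Multi-class discriminant analysis, covering numbers, margin Natarajan dimension, generalized Sauer-Shelah lemmas

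## 1 Introduction

Guaranteed risks for large margin classifiers are often expressed with covering numbers, which a generalized Sauer-Shelah lemma then bounds in terms of a combinatorial dimension. For real-valued functions, the basic lemma is that of Alon, Ben-David, Cesa-Bianchi and Haussler [2], later refined in [4, 10]. Guermeur extended it to classifiers with values in $\mathbb{R}^Q$, for which he introduced the margin Natarajan dimension. This is the main theorem of [5], Theorem 4 there (see [6] for later developments). A second route has since appeared in the real-valued case [1]. It rests on the disambiguation theorem for partial concept classes of Alon, Hanneke, Holzman and Moran [3].

In this note, we prove Guermeur's theorem, at its original scales and with smaller constants, without using any earlier result. As in [2, 3, 5], a class is measured by the number of sets it shatters, an idea due to Pajor [9]. The simplification lies in the way this number is tied to the covers. Once the less rich side of every possible split has been removed, no split remains, so one ball covers the rest. This gives a recursion on the covering number itself.

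Section 2 recalls the definitions. Section 3 contains the whole proof. Section 4 compares it with the earlier arguments and identifies what is borrowed from them. Section 5 concludes.

## 2 Margin Operators and Capacity Measures

The notions of this section are those of [5]. Throughout, $\mathcal{H}$ is a class of functions $h=(h_k)_{1\le k\le Q}$ from a set $\mathcal{X}$ into $\mathbb{R}^Q$, with $Q\ge 2$, and $\gamma$ is a positive real.

### 2.1 Margin operators

**Definition 1 (Operators $\Delta_\gamma$ and $\Delta^*_\gamma$)** *Let*

$$\Delta h_k(x)=\tfrac12\Big(h_k(x)-\max_{l\ne k}h_l(x)\Big),\qquad M(h,x)=\max_k\Delta h_k(x).$$

*Let $\Delta^*h_k(x)$ be $M(h,x)$ if $\Delta h_k(x)=M(h,x)$, and $-M(h,x)$ otherwise. The functions $\Delta_\gamma h$ and $\Delta^*_\gamma h$ are obtained by truncating every component of $\Delta h$ and $\Delta^*h$ to $[-\gamma,\gamma]$.*

Let $k$ be the index of a largest component of $h(x)$, and $l$ the index of a largest component among the others. Set $t=\min\{\gamma,\frac12(h_k(x)-h_l(x))\}\in[0,\gamma]$. We call $(k,l,t)$ a *profile* of $h$ at $x$. Definition 1 then reads

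$$\Delta^*_\gamma h_k(x)=\Delta_\gamma h_k(x)=t,\qquad \Delta_\gamma h_j(x)\le\Delta^*_\gamma h_j(x)=-t\quad(j\ne k),\qquad \Delta_\gamma h_l(x)=-t. \tag{1}$$

This includes the case of a tie for first place, where $t=0$. In particular,

$$\Delta_\gamma h_p(x)+\Delta_\gamma h_q(x)\le 0\quad\text{whenever } p\ne q. \tag{2}$$

### 2.2 Capacity measures

**Definition 2 (Proper covering numbers)** *Given $\epsilon>0$ and a sample $(x_1,\dots,x_n)\in\mathcal{X}^n$, let*

$$D(h,h')=\max_{1\le i\le n}\big\|\Delta^*_\gamma h(x_i)-\Delta^*_\gamma h'(x_i)\big\|_\infty .$$

*For $\mathcal{G}\subseteq\mathcal{H}$, let $N(\mathcal{G})$ be the least cardinality of a set $\mathcal{C}\subseteq\mathcal{G}$ such that every $h\in\mathcal{G}$ satisfies $D(h,c)<\epsilon$ for some $c\in\mathcal{C}$. The supremum of $N(\mathcal{H})$ over all samples of size $n$ is denoted by $\mathcal{N}^{(p)}_{\infty,\infty}(\epsilon,\Delta^*_\gamma\mathcal{H},n)$.*

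Note that $N(\emptyset)=0$ and $N(\mathcal{G}\cup\mathcal{G}')\le N(\mathcal{G})+N(\mathcal{G}')$.

**Definition 3 (Margin Natarajan dimension)** *Let $\eta>0$. A finite set $A\subseteq\mathcal{X}$ is* $\eta$-N-shattered *by $\Delta_\gamma\mathcal{H}$ if one can attach to each $x\in A$ two indexes $k_x\ne l_x$ and a real $b_x$ such that, for every $y\in\{+,-\}^A$, some $h\in\mathcal{H}$ satisfies*

$$\forall x\in A,\quad\begin{cases}\Delta_\gamma h_{k_x}(x)-b_x\ge\eta&\text{if } y_x=+,\\ \Delta_\gamma h_{l_x}(x)+b_x\ge\eta&\text{if } y_x=-.\end{cases}$$

*The supremum of the cardinalities of these sets is denoted by* N-dim$(\Delta_\gamma\mathcal{H},\eta)$.

## 3 Bounding the Covering Numbers by the Margin Natarajan Dimension

We fix a sample $(x_1,\dots,x_n)$, with $n\ge1$, and two reals $\eta$ and $\epsilon$ such that $0<2\eta<\epsilon$. We set

$$d=\text{N-dim}(\Delta_\gamma\mathcal{H},\eta),\qquad \rho=\epsilon-2\eta,\qquad T=nQ(Q-1)\lceil\gamma/\rho\rceil .$$

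### 3.1 Definitions

**Definition 4 (Tests and their sides)** *A* test *is a quadruple $\tau=(i,k,l,b)$, where $1\le i\le n$, $k$ and $l$ are distinct indexes in $\{1,\dots,Q\}$, and $b$ is an integer multiple of $\rho$ in $[0,\gamma)$. Its two* sides *in a class $\mathcal{G}\subseteq\mathcal{H}$ are*

$$\mathcal{G}_\tau^+=\{h\in\mathcal{G}:\Delta_\gamma h_k(x_i)-b\ge\eta\},\qquad \mathcal{G}_\tau^-=\{h\in\mathcal{G}:\Delta_\gamma h_l(x_i)+b\ge\eta\}.$$

There are exactly $T$ tests. A function may lie on neither side of a test.

**Definition 5 (Shattered sets of tests)** *A set $S$ of tests is* shattered *by $\mathcal{G}$ if, for every $y\in\{+,-\}^S$, some $h\in\mathcal{G}$ belongs to $\mathcal{G}_\tau^{y_\tau}$ for all $\tau\in S$. The number of sets shattered by $\mathcal{G}$ is denoted by $s(\mathcal{G})$.*

The empty set is counted, and every nonempty class shatters it. Thus $s(\mathcal{G})=0$ if and only if $\mathcal{G}=\emptyset$.

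### 3.2 Lemmas

The first two lemmas connect the tests with the distance and with the dimension. The third is Pajor's counting step.

**Lemma 1** *If $D(h,h')\ge\epsilon$, then $h$ and $h'$ lie on opposite sides of some test.*

**Proof** Let $x_i$ be a point where the distance is attained, and let $(k,l,t)$ and $(k',l',t')$ be profiles of $h$ and $h'$ at $x_i$. By symmetry, assume $t\ge t'$. By (1), the distance is $t+t'$ if $k\ne k'$, and $t-t'$ if $k=k'$. Put $j=k'$ in the first case and $j=l'$ in the second. In both cases,

$$j\ne k,\qquad t+\Delta_\gamma h'_j(x_i)\ge\epsilon,\qquad t\ge\epsilon/2>\eta .$$

Let $b$ be the largest multiple of $\rho$ not exceeding $t-\eta$. Then $b\in[0,\gamma)$, and

$$\Delta_\gamma h_k(x_i)-b=t-b\ge\eta,\qquad \Delta_\gamma h'_j(x_i)+b>(\epsilon-t)+(t-\eta-\rho)=\eta .$$

The required test is $(i,k,j,b)$. ∎

**Lemma 2** *The two sides of a test are disjoint, and a set of tests shattered by $\mathcal{H}$ has at most $d$ elements.*

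**Proof** Consider tests $\tau=(i,k,l,b)$ and $\tau'=(i',k',l',b')$ with $x_i=x_{i'}$ and $b\ge b'$. Both $b+b'+2\eta$ and $b-b'+2\eta$ are positive. Adding the inequalities that define the sides and comparing with (2), we see that $\mathcal{H}_\tau^+$ is disjoint from $\mathcal{H}_{\tau'}^+$ if $k\ne k'$, and from $\mathcal{H}_{\tau'}^-$ if $k\ne l'$.

The case $\tau'=\tau$ gives the first claim. In general, $k$ differs from at least one of $k'$ and $l'$, so a shattered set cannot contain two tests at the same point. Its tests therefore lie at distinct points of $\mathcal{X}$, and they witness the $\eta$-N-shattering of these points. ∎

**Lemma 3** *For every $\mathcal{G}\subseteq\mathcal{H}$ and every test $\tau$, $\;s(\mathcal{G}_\tau^+)+s(\mathcal{G}_\tau^-)\le s(\mathcal{G})$.*

**Proof** A set $S$ shattered by at least one of the two sides is shattered by $\mathcal{G}$. It does not contain $\tau$, since the sides are disjoint. If $S$ is shattered by both sides, then $\mathcal{G}$ also shatters $S\cup\{\tau\}$, which accounts for the second occurrence of $S$ in the sum. ∎

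### 3.3 Generalized Sauer-Shelah lemma

**Lemma 4** *Let $\mathcal{G}\subseteq\mathcal{H}$ and let $r\ge0$ be an integer. If $s(\mathcal{G})<2^r$, then $N(\mathcal{G})\le\sum_{0\le j<r}T^j$.*

**Proof** We use induction on $r$. If $r=0$, then $\mathcal{G}$ is empty. Suppose now that $s(\mathcal{G})<2^{r+1}$. By Lemma 3, every test $\tau$ has a side $\mathcal{G}_\tau\in\{\mathcal{G}_\tau^+,\mathcal{G}_\tau^-\}$ with $s(\mathcal{G}_\tau)<2^r$. Remove all these sides, and let

$$\mathcal{R}=\mathcal{G}\setminus\bigcup_\tau\mathcal{G}_\tau .$$

No two members of $\mathcal{R}$ lie on opposite sides of a test. By Lemma 1, any two are at distance less than $\epsilon$, so $N(\mathcal{R})\le1$. Hence

$$N(\mathcal{G})\le 1+\sum_\tau N(\mathcal{G}_\tau)\le 1+T\sum_{0\le j<r}T^j=\sum_{0\le j<r+1}T^j. \qquad ∎$$

### 3.4 Main theorem and discussion

In the following statement, the exponents are read as $0$ when $d=0$. Inequality (4) is Theorem 4 in [5].

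**Theorem 1** *Let $\mathcal{H}$ be a class of functions from $\mathcal{X}$ into $\mathbb{R}^Q$. Let $\gamma>0$, $0<2\eta<\epsilon$, and $d=\text{N-dim}(\Delta_\gamma\mathcal{H},\eta)$. For every positive integer $n\ge d$,*

$$\mathcal{N}^{(p)}_{\infty,\infty}(\epsilon,\Delta^*_\gamma\mathcal{H},n)<2\,T^{\lfloor d\log_2(eT/d)\rfloor},\qquad\text{where } T=nQ(Q-1)\left\lceil\frac{\gamma}{\epsilon-2\eta}\right\rceil. \tag{3}$$

*In particular, if $d=\text{N-dim}(\Delta_\gamma\mathcal{H},\gamma/24)$, then for every positive integer $m$ with $2m\ge d$,*

$$\mathcal{N}^{(p)}_{\infty,\infty}(\gamma/4,\Delta^*_\gamma\mathcal{H},2m)<2\left(288\,m\,Q^2(Q-1)\right)^{\lceil d\log_2(23emQ(Q-1)/d)\rceil}. \tag{4}$$

**Proof** By Lemma 2, $s(\mathcal{H})\le\sum_{j=0}^d\binom Tj$. This sum is $1$ if $d=0$. Otherwise $1\le d\le T$, and

$$\sum_{j=0}^d\binom Tj\le\Big(\frac Td\Big)^d\sum_{j=0}^T\binom Tj\Big(\frac dT\Big)^j=\Big(\frac Td\Big)^d\Big(1+\frac dT\Big)^T\le\Big(\frac{eT}{d}\Big)^d .$$

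Thus $s(\mathcal{H})<2^{r+1}$ for $r=\lfloor d\log_2(eT/d)\rfloor$. Whatever the sample, Lemma 4 gives $N(\mathcal{H})\le1+T+\dots+T^r$. This is less than $2T^r$ because $T\ge2$, which proves (3).

Now take $n=2m$, $\epsilon=\gamma/4$ and $\eta=\gamma/24$. Then $\epsilon-2\eta=\gamma/6$, so $T=12mQ(Q-1)$. This is smaller than both $288mQ^2(Q-1)$ and $23mQ(Q-1)$, so (3) implies (4). ∎

The argument gives somewhat more than the original theorem. At the same scales, the base of the power is divided by $24Q$, and the constant $23$ in the exponent becomes $12$. For the radius $\gamma/4$, the dimension may also be taken at any margin $\eta<\gamma/8$ instead of $\gamma/24$, with the corresponding value of $T$. For real-valued functions, the analogous gain in scale is due to Bartlett and Long [4].

## 4 Comparison with the Earlier Proofs

### 4.1 The route through packing numbers

The proof in [5], modelled on [2], starts from a large separated family and looks for one split whose two sides are both large. To find it, the functions are discretized and paired, and the pigeonhole principle is applied twice. The outcome feeds a recursion for an extremal function of the size of the family and the size of the domain. Further lemmas are needed to pass from covers to packings, from packings to discretized packings, and from the strong Natarajan dimension of the discretized class back to the margin dimension.

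Lemma 4 uses all the splits at once, so none has to be found, and these steps disappear. Only the bias is rounded, in one line of Lemma 1. That lemma is the undiscretized counterpart of Lemma 6 in [5], to which we owe the observation that separation for $\Delta^*$ yields shattering for $\Delta$. Lemma 3 is the classical argument of [9], also used in [2, 3, 5], and the binomial estimate in Theorem 1 is standard.

### 4.2 The route through partial concept classes

The closest earlier argument is the proof of Theorem 12 in [3]. That theorem states that a class of partial binary functions of VC dimension $d$ on $n$ points can be completed into a class of $n^{O(d\log n)}$ total functions. Its proof orders the points and completes each function by a sequential prediction procedure. Every error of the procedure halves the number of shattered sets, and the completion is recovered from the positions of the errors. In [1], covers of a real-valued class are obtained, also without packing numbers, by applying this theorem with one threshold per point and iterating on smaller and smaller ranges.

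The halving of the number of shattered sets thus comes from [3], and Lemma 4 has the same combinatorial content as their theorem. Two things are simpler here. First, the simultaneous removal replaces the ordering, the procedure, the completions and their encoding, and it produces a proper cover directly. Second, Lemma 2 allows all biases and all pairs of categories to be treated together with no increase in dimension, so no iteration over ranges is needed.

Discarding the poorer side of a split is also the principle of Littlestone's halving and standard optimal algorithms [8]. A geometric sum of the form found in Lemma 4 appears in Theorem 3 of [7], which bounds the size of a total binary class by its star number and Littlestone dimension.

## 5 Conclusions and Future Work

The bound on the covering numbers in terms of the margin Natarajan dimension follows from the inequality $N(\mathcal{G})\le1+\sum_\tau N(\mathcal{G}_\tau)$, in which each $\mathcal{G}_\tau$ shatters at most half as many sets as $\mathcal{G}$. The multi-class setting enters only through Lemmas 1 and 2. To treat another scale-sensitive Ψ-dimension, it is enough to exhibit tests satisfying these two statements.

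As in [5], the logarithm of the bound grows like $\log^2 n$ for fixed $d$. For real-valued classes, this growth can be reduced when the ratio $\epsilon/\eta$ is large enough [1, 10]. We do not know whether an equally short argument gives such an improvement in the multi-class case.
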